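\documentclass[twoside,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\Q}{\operatorname{\mathbb{Q}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Consistency of the Crossmatch Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{acp} derived the consistency of Rosenbaum's crossmatch test from a limit theorem for graphs with bounded degree and short edges.
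We give a short, self-contained proof, based on the bounded differences inequality, the law of large numbers, and an exchange of two edges.
It yields the almost sure limit of the statistic for optimal and greedy matchings, in every dimension and for arbitrary densities.
The limit theorem for general graphs turns out to be false as originally stated. We give a counterexample and prove the theorem in corrected form.
\end{abstract}

\section{Introduction} \label{sec:intro}

A classical way to compare two samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ in $\bbR^d$ is to join nearby observations and see how often the samples mix.
Let $t=m+n$, list the combined sample as $Z_1,\dots,Z_t$, and give $Z_k$ the label $L_k=1$ if it is an $X$ and $L_k=0$ if it is a $Y$.
Build a directed graph $\cG$ on these points without looking at the labels, and write $i\to j$ for an edge from $Z_i$ to $Z_j$.
Small values of
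\begin{equation}\label{chi}
\chi_\cG=\sum_{i\to j}\IND{L_i\ne L_j}
\end{equation}
indicate that the two distributions differ.
The minimum spanning tree gives the test of \citet{fr}, and the nearest-neighbor graph gives that of \citet{schilling} and \citet{henze}.
A matching of minimum total length, with each pair counted as two opposite edges, gives the crossmatch test of \citet{rosenbaum}.

\citet{hp} found the almost sure limit of $\chi_\cG/t$ for the spanning tree.
\citet{acp} adapted their argument to graphs of bounded degree whose edges have length of order $t^{-1/d}$, and checked the latter property for optimal matchings through a multiscale construction.
Their approach is reused for several samples by \citet{agarwal}, and for derangements by \citet{ghosh}.
Two other general results are available.
That of \citet{bhattacharya} is for stabilizing graphs, and he notes that optimal matchings are not known to be stabilizing.
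That of \citet{huang}, built on \citep{deb}, is the closest to ours.
It asks only that typical edge lengths tend to zero, but it assumes that replacing one point changes few edges, which is not true of matchings.

In this note we obtain the limit by a direct argument.
We regard the labels as independent coin tosses conditioned on their sum.
This conditioning costs a factor of order $\sqrt t$, which is harmless in an exponential bound.
Hence $\chi_\cG$ can be replaced by its average over the tosses, and this average obeys the law of large numbers as soon as most edges are short.
For matchings, most edges are short because two long edges cannot run side by side.
There is no Poissonization, no Lebesgue differentiation, and no estimate of the total length of a matching.
We recover the limits for matchings in \citep[Corollaries~1 and~2]{acp} with their almost sure conclusion, and remove the restrictions on the exponent of the cost, on the dimension, and on the supports.

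The general statement, \citep[Theorem~1]{acp}, cannot be proved as printed.
Its hypotheses concern convergence in probability for IID samples, while its conclusion is almost sure and concerns two samples of prescribed sizes.
Example~\ref{exa} satisfies the hypotheses and violates the conclusion.
Our Theorem~\ref{thm:main} has the same conclusion, with the conditions placed on the combined sample itself, and it covers all three graphs above.
Theorem~\ref{thm:iid} keeps the original hypotheses.
It gives convergence in probability unless the two distributions are mutually singular, and almost sure convergence under the stability property on which the argument of \citet{hp} relies.

The individual devices are borrowed.
Random labels are used, in Poisson form, by \citet{hp}.
Conditioning on a sum at polynomial cost is familiar from occupancy problems \citep[Section~5.4]{mu}.
Approximating a regression function by a continuous one, with a degree bound to control the error, goes back to \citet{stone}; see also \citep{deb}.
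Exchange and pigeonhole arguments are standard for geometric matchings \citep{avis,steele,holroyd}.
Our contribution is to combine them so that nothing needs to be known about how the graph reacts when a point is moved.

\section{Setting} \label{sec:setting}

Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent IID sequences with Lebesgue densities $f$ and $g$ on $\bbR^d$, $d\ge1$.
The null hypothesis is that $f=g$ almost everywhere.
The sample sizes are functions of $t$, and as $t\to\infty$,
\begin{equation}\label{regime}
m/t\to p\in(0,1), \qquad q:=1-p.
\end{equation}
A graph construction $\cG$ assigns, measurably, a simple directed graph to each finite unordered subset of $\bbR^d$.
It may break ties using a random seed independent of the data. Whenever we condition on the points, we also condition on the seed.

Define
\[
\phi=pf+qg,\qquad \eta=\frac{pf}{\phi},\qquad
\phi_t=\frac{mf+ng}{t},\qquad \eta_t=\frac{mf}{mf+ng},
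\]
with $0/0=0$.
Since $|\phi_t-\phi|\le|m/t-p|\,\phi/\min(p,q)$, we have $\phi_t/\phi\to1$ uniformly on $\{\phi>0\}$, and therefore $\eta_t\to\eta$ uniformly.
The limits below are expressed in terms of
\[
H=\int\eta(1-\eta)\,\phi=\int\frac{pq\,f(z)g(z)}{pf(z)+qg(z)}\,{\rm d}z .
\]

We use two standard facts.
First, the strong law of large numbers, applied to each sample, shows that for every bounded measurable $v$,
\begin{equation}\label{lln}
\frac1t\sum_{k=1}^t v(Z_k)\to\int v\,\phi \quad\text{almost surely.}
\end{equation}
Second, if $F$ is a function of $t$ independent variables that changes by at most $c$ when any one of them is changed, then for all $s>0$ \citep{mcdiarmid},
\begin{equation}\label{bd}
\P(|F-\E F|>s)\le2\exp\big(-2s^2/(c^2t)\big).
\end{equation}

\section{Almost sure convergence for general graphs} \label{sec:general}

Throughout, all in-degrees and out-degrees of $\cG$ are bounded by a constant $\delta_0$.
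Let $\Delta_k$ be the out-degree of $Z_k$.
For a constant $\delta>0$, set
\begin{equation}\label{D}
D_t=\frac1t\sum_{k=1}^t|\Delta_k-\delta|+\frac1t\sum_{i\to j}\min\big(1,\|Z_i-Z_j\|\big).
\end{equation}
This is small when most out-degrees are close to $\delta$ and most edges are short.

\subsection{Conditions on the combined sample}

\begin{thm}\label{thm:main}
In the regime \eqref{regime}, if $D_t\to0$ almost surely, then
\begin{equation}\label{limit}
\frac{\chi_\cG}{m+n}\to2\delta H=2\delta\int\frac{p(1-p)f(z)g(z)}{pf(z)+(1-p)g(z)}\,{\rm d}z
\end{equation}
almost surely. If $D_t\to0$ in probability, then \eqref{limit} holds in probability.
\end{thm}

The proof compares the law $\P$ of the data with an auxiliary law $\Q_t$, under which the pairs $(Z_k,L_k)$, $k\le t$, are IID:
the label equals $1$ with probability $m/t$, and the point has density $f$ or $g$ according as the label is $1$ or $0$.
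Equivalently, by Bayes' rule, the points are IID with density $\phi_t$, and given the points, the labels are independent with $L_k\sim\text{Bernoulli}(\eta_t(Z_k))$.
Let $N=L_1+\dots+L_t$.

\begin{prp}\label{prp:transfer}
For $t$ large enough, $\Q_t(N=m)\ge1/(2\sqrt t)$, and every event $A$ that does not depend on the order of the pairs $(Z_k,L_k)$ satisfies
\[
\P(A)=\Q_t(A\mid N=m)\le2\sqrt t\,\Q_t(A).
\]
\end{prp}

\begin{proof}
Given any sequence of labels with sum $m$, the points form, up to order, $m$ draws from $f$ and $n$ draws from $g$, all independent. This gives the equality.
As $N$ is binomial with parameters $t$ and $m/t$, Stirling's formula gives $\Q_t(N=m)\sim(2\pi pqt)^{-1/2}$, and $2\pi pq<4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eps>0$, and let $h(a,b)=a(1-b)+b(1-a)$.
Under $\Q_t$, the conditional mean of $\chi_\cG$ given the points is
\[
S_t=\sum_{i\to j}h\big(\eta_t(Z_i),\eta_t(Z_j)\big).
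\]
Changing one label leaves the graph as it is, and so changes $\chi_\cG$ by at most $2\delta_0$.
By Proposition~\ref{prp:transfer}, and \eqref{bd} applied conditionally on the points,
\[
\P\big(|\chi_\cG-S_t|>st\big)\le4\sqrt t\,\exp\big(-s^2t/(2\delta_0^2)\big)
\]
for all $s>0$ and all large $t$.
The Borel--Cantelli lemma gives $(\chi_\cG-S_t)/t\to0$ almost surely.

It remains to evaluate $S_t$.
On $[0,1]^2$, the function $h$ has values in $[0,1]$ and is $1$-Lipschitz in each argument.
There are at most $\delta_0t$ edges, so replacing $\eta_t$ by $\eta$ changes $S_t$ by $o(t)$.
Next, replace $\eta(Z_j)$ by $\eta(Z_i)$ in the term of each edge $i\to j$. The sum becomes $\sum_k\Delta_k\,h(\eta(Z_k),\eta(Z_k))$.
As $h(a,a)=2a(1-a)$, we obtain
\begin{equation}\label{compare}
\Big|S_t-2\delta\sum_k\eta(Z_k)\big(1-\eta(Z_k)\big)\Big|
\le\sum_{i\to j}|\eta(Z_i)-\eta(Z_j)|+\sum_k|\Delta_k-\delta|+o(t).
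\end{equation}
Bounded Lipschitz functions are dense in $L^1(\phi\,{\rm d}z)$, so we can choose $u$ and $C\ge1$ with
\[
\int|\eta-u|\,\phi\le\eps, \qquad |u(x)-u(y)|\le C\min(1,\|x-y\|)\quad\text{for all }x,y.
\]
Each point lies on at most $2\delta_0$ edges. By the triangle inequality, the right-hand side of \eqref{compare} is therefore at most
\[
2\delta_0\sum_k|\eta(Z_k)-u(Z_k)|+CtD_t+o(t).
\]
Dividing by $t$ and applying \eqref{lln} to $\eta(1-\eta)$ and to $|\eta-u|$, we arrive at
\[
|\chi_\cG/t-2\delta H|\le2\delta_0\eps+CD_t+R_t, \qquad\text{where } R_t\to0\text{ almost surely.}
\]
Since $\eps$ is arbitrary and $C$ does not depend on $t$, both claims follow.
\end{proof}

\subsection{Conditions on IID samples} \label{sec:iid}

This subsection treats the hypotheses of \citet{acp}, and is not needed for the crossmatch test.
Besides the degree bound, they assume the following.
Whenever $\psi,\psi_1,\psi_2,\dots$ are densities with a common support such that $\psi_t/\psi\to1$ uniformly on $\{\psi>0\}$, the graph on $t$ IID points with density $\psi_t$ satisfies
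\begin{equation}\label{acp}
\Delta_1\to\delta\ \text{ in probability},\qquad
\lim_{a\to\infty}\limsup_{t\to\infty}\,\Pr\big(\exists k:\ 1\to k,\ \|Z_1-Z_k\|>at^{-1/d}\big)=0 .
\end{equation}
(They write the inner limit as an ordinary one, but the upper limit is what they use and what they verify for matchings.)
Their Theorem~1 asserts that \eqref{limit} then holds almost surely.

Call $\cG$ \emph{stable} if it uses no seed and there is a constant $K$ such that adding one point to any finite set creates or deletes at most $K$ edges in all.
The Euclidean minimum spanning tree, with edges taken in both directions, is stable.
This is what allows \citet{hp} to pass from random to fixed sample sizes, and from means to almost sure limits.
Stability does not follow from \eqref{acp}.
Nor does it hold for optimal matchings: those of $\{1,\dots,2k\}$ and $\{0,\dots,2k+1\}$ have no pair in common.

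\begin{thm}\label{thm:iid}
Assume \eqref{regime}, and that \eqref{acp} holds for $\psi_t=\phi_t$.
\begin{enumerate}
\item[(a)] If $\cG$ is stable, then \eqref{limit} holds almost surely.
\item[(b)] If $fg>0$ on a set of positive measure, then \eqref{limit} holds in probability, whether or not $\cG$ is stable.
\end{enumerate}
\end{thm}

\begin{proof}
By exchangeability, for every $a>0$,
\[
\E_{\Q_t}D_t\le\E_{\Q_t}|\Delta_1-\delta|+\delta_0at^{-1/d}+\delta_0\Q_t\big(\exists k:\ 1\to k,\ \|Z_1-Z_k\|>at^{-1/d}\big).
\]
So $\E_{\Q_t}D_t\to0$, by \eqref{acp} and the degree bound.
Fix $\eps>0$ and let $A_t=\{D_t>\eps\}$.
By Theorem~\ref{thm:main}, it suffices to show that $\sum_t\P(A_t)<\infty$ in case (a), and that $\P(A_t)\to0$ in case (b).

(a) Moving one point creates or deletes at most $2K$ edges, and so changes $tD_t$ by at most $4K$.
By \eqref{bd}, $\Q_t(A_t)$ is exponentially small in $t$, and by Proposition~\ref{prp:transfer} so is $\P(A_t)$.

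(b) Here $H>0$, and we can remove the factor $\sqrt t$ from Proposition~\ref{prp:transfer}.
Let $V_t=\sum_k\eta_t(Z_k)(1-\eta_t(Z_k))$ and $B_t=\{V_t\ge Ht/2\}$. By \eqref{lln}, $\P(B_t)\to1$.
For $w\in[0,1]$ and $|s|\le\pi$,
\[
|1-w+we^{{\rm i}s}|^2=1-4w(1-w)\sin^2(s/2)\le\exp\big(-4w(1-w)s^2/\pi^2\big),
\]
so Fourier inversion gives
\[
\Q_t(N=m\mid Z_1,\dots,Z_t)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2V_ts^2/\pi^2}\,{\rm d}s\le V_t^{-1/2}.
\]
The events $A_t$ and $B_t$ do not involve the labels. Hence, by Proposition~\ref{prp:transfer},
\[
\P(A_t\cap B_t)\le2\sqrt t\,\Q_t\big(A_t\cap B_t\cap\{N=m\}\big)\le\sqrt{8/H}\;\Q_t(A_t)\to0. \qedhere
\]
\end{proof}

The extra assumption cannot be dropped from either part.

\begin{exa}\label{exa}
Take $d=1$, and call a set of $t$ points \emph{balanced} if exactly $t/2$ of them are negative.
On a balanced set, let $\cG$ match the $k$-th smallest negative point with the $k$-th smallest nonnegative point, for each $k$.
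On any other set, let $\cG$ match the smallest point with the second smallest, the third with the fourth, and so on.

This construction satisfies all the hypotheses of \citep[Theorem~1]{acp}, with $\delta=\delta_0=1$.
The degree conditions are clear.
An IID sample from any density is balanced with probability at most $2^{-t}\binom{t}{\lfloor t/2\rfloor}\to0$.
In an unbalanced sample the pairs span disjoint intervals, so at most $2Rt/a$ pairs within $[-R,R]$ are longer than $a/t$.
By exchangeability, the probability in \eqref{acp} is at most $4R/a+2\int_{|z|>R}\psi_t+o(1)$.
Now let $t$, $a$ and $R$ tend to infinity, in this order.

Take $m=\lceil t/2\rceil$ and $\theta\in\{3/4,1\}$.
Let $f$ equal $\theta$ on $(-1,0)$ and $1-\theta$ on $(0,1)$, and let $g(z)=f(-z)$.
The limit asserted in \eqref{limit} is $2\theta(1-\theta)$.
For $t=2m$, the combined sample is balanced exactly when
\[
\sum_{i=1}^m\big(\IND{X_i<0}-\IND{Y_i>0}\big)=0 .
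\]
This is a symmetric random walk with steps in $\{-1,0,1\}$, so almost surely it vanishes for infinitely many $m$.
At such a time, let $W$ be the number of negative $X$'s.
They are all matched with positive points, of which only $m-W$ are $X$'s. So at least $2W-m$ pairs are mixed, and $\chi_\cG/t\ge2W/m-1$.
As $W/m\to\theta$,
\[
\limsup_{t\to\infty}\chi_\cG/t\ge2\theta-1\quad\text{almost surely.}
\]
For $\theta=3/4$, this bound is $1/2$ and the asserted limit is $3/8$, so almost sure convergence fails.
For $\theta=1$, we have $\chi_\cG/t=1$ for every even $t$ and the asserted limit is $0$, so even convergence in probability fails.
\end{exa}

\section{Almost sure convergence for matchings} \label{sec:matchings}

A matching splits the points into pairs, leaving one out when $t$ is odd.
We take $\delta=\delta_0=1$, so that the first term of $D_t$ is at most $1/t$.
The second term is handled by a deterministic property of the construction:
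\begin{equation}\label{parallel}
\parbox{0.85\textwidth}{For each $b>0$ there are $r>0$ and $M<\infty$ such that, for every finite set of points and all $A,B\subset\bbR^d$ of diameter at most $r$, at most $M$ edges longer than $b$ lead from $A$ to $B$.}
\end{equation}

\begin{prp}\label{prp:short}
If $\cG$ has bounded degree and satisfies \eqref{parallel}, then the second term in \eqref{D} tends to zero almost surely.
\end{prp}

\begin{proof}
Fix $b,R>0$, and cover the ball $\{\|z\|\le R\}$ by finitely many sets of diameter at most $r$, say $J$ of them.
At most $MJ^2$ edges longer than $b$ have both ends in the ball. Hence
\[
\sum_{i\to j}\min\big(1,\|Z_i-Z_j\|\big)\le\delta_0bt+MJ^2+2\delta_0\,\#\{k:\|Z_k\|>R\}.
\]
By \eqref{lln}, the right-hand side divided by $t$ tends almost surely to $\delta_0b+2\delta_0\int_{\|z\|>R}\phi$.
Let $b\to0$ and $R\to\infty$.
\end{proof}

\subsection{Optimal matchings}

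An optimal matching minimizes the sum of $\lambda(\|x-y\|)$ over its pairs $\{x,y\}$, where the cost $\lambda:[0,\infty)\to\bbR$ is non-decreasing.
We assume only that
\begin{equation}\label{lambda}
\lambda(b)>\lambda(0+)\quad\text{for all }b>0 .
\end{equation}
The crossmatch test corresponds to $\lambda(b)=b$.
Condition \eqref{lambda} holds whenever $\lambda(b)\asymp b^\alpha$ as $b\to0$ for some $\alpha>0$, whereas \citet{acp} require $0<\alpha<d$.

\begin{cor}\label{cor:optimal}
For an optimal matching whose cost satisfies \eqref{lambda}, in the regime \eqref{regime}, $\chi_\cG/t\to2H$ almost surely.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main} and Proposition~\ref{prp:short}, it is enough to check \eqref{parallel}, which we do with $M=1$.
Choose $r\in(0,b)$ with $\lambda(r)<\lambda(b)$.
Suppose that $x\to y$ and $x'\to y'$ are distinct edges from $A$ to $B$, both longer than $b$.
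As $\|x-x'\|\le r<\|x-y\|$, we have $x'\ne y$, so the edges come from different pairs and the four points are distinct.
But
\[
\lambda(\|x-x'\|)+\lambda(\|y-y'\|)\le2\lambda(r)<2\lambda(b)\le\lambda(\|x-y\|)+\lambda(\|x'-y'\|),
\]
so pairing $x$ with $x'$ and $y$ with $y'$ lowers the cost, a contradiction.
\end{proof}

\subsection{Greedy matching}

The greedy matching is formed by repeatedly pairing the two closest points that are still unmatched.

\begin{cor}\label{cor:greedy}
For the greedy matching, in the regime \eqref{regime}, $\chi_\cG/t\to2H$ almost surely.
\end{cor}

\begin{proof}
We check \eqref{parallel} with $r=b$ and $M=1$.
As before, two edges $x\to y$ and $x'\to y'$ from $A$ to $B$, both longer than $b$, would come from different pairs.
Say that $\{x,y\}$ was formed first.
Then $x'$ was still available and $\|x-x'\|\le b<\|x-y\|$, contrary to the greedy rule.
\end{proof}

\begin{rem}
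The other two graphs of the Introduction also satisfy \eqref{parallel} with $r=b$.
Their degrees are bounded by the usual cone arguments \citep{stone,aldous}, so Theorem~\ref{thm:main} gives their almost sure limits too.

For the $K$-nearest-neighbor graph, $\delta=K$.
If an edge longer than $b$ starts in $A$, then $A$ contains at most $K$ of the points, so we may take $M=K^2$.

For the minimum spanning tree, direct the edges toward the lexicographically smallest point, so that $\delta=1$.
Deleting an edge from $A$ to $B$ that is longer than $b$ splits the tree into two parts, which by minimality are more than $b$ apart.
The points in $A$ all lie in one part and those in $B$ in the other.
No other edge joins the two parts, so we may take $M=1$.
\end{rem}

\section{Consistency against all fixed alternatives} \label{sec:consistency}

Under the null hypothesis, given the unordered combined sample, the $X$'s form a uniformly random subset of size $m$.
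For a matching, the null law of $\chi_\cG$ therefore depends only on $m$ and $n$ \citep{rosenbaum}.
Moreover, $\chi_\cG/2$ is a sum of $\lfloor t/2\rfloor$ indicators, one for each pair.
With $\mu_t=2mn/t^2$, a single indicator and a product of two distinct ones have respective means
\[
\frac{2mn}{t(t-1)}=\mu_t+O(1/t),\qquad
\frac{4m(m-1)n(n-1)}{t(t-1)(t-2)(t-3)}=\mu_t^2+O(1/t).
\]
It follows that, under the null hypothesis,
\begin{equation}\label{null}
\E\chi_\cG=t\mu_t+O(1),\qquad\Var\chi_\cG=O(t).
\end{equation}

\begin{cor}\label{cor:consistent}
Let $\cG$ be the greedy matching, or an optimal matching whose cost satisfies \eqref{lambda}.
In the regime \eqref{regime}, a test that rejects when $\chi_\cG/t<c_t$, where $c_t\to2pq$, has power tending to one against every fixed alternative.
This applies to the exact test at any fixed level in $(0,1)$.
It also applies to $c_t=\mu_t-\eps_t$ with $\eps_t\to0$ and $\eps_t\sqrt t\to\infty$, and then the size tends to zero.
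\end{cor}

\begin{proof}
Since $\int\eta\,\phi=p$, we have
\[
H=pq-\int(\eta-p)^2\,\phi .
\]
The integral vanishes only if $f=g$ almost everywhere.
Under an alternative, Corollaries~\ref{cor:optimal} and~\ref{cor:greedy} therefore give $\chi_\cG/t\to2H<2pq$ almost surely, and the power tends to one.
Under the null hypothesis, \eqref{null} and Chebyshev's inequality give $\chi_\cG/t=\mu_t+O_P(t^{-1/2})$, where $\mu_t\to2pq$.
So the exact critical values, divided by $t$, tend to $2pq$, and the last test has vanishing size.
\end{proof}

\begin{rem}
Corollary~3 of \citep{acp} uses the threshold $c_t=2pq-\eps_t$, whose power is covered above.
Its size tends to zero when $m/t-p=o(\eps_t)$, because $|\mu_t-2pq|\le2|m/t-p|$.
Centering at $\mu_t$ removes the need for a rate in \eqref{regime}.
\end{rem}

\end{document}
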